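# Which SHAP Rankings Are Possible? A Complexity Trichotomy under Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When feature probabilities are known only up to intervals, a classifier has many possible SHAP explanations for the same entity. Cifuentes et al. showed that basic questions about one score, or one difference of scores, are NP- or coNP-complete for decision trees. We ask which configurations of several scores can occur together. Deciding whether a feature can be ranked first, or whether three features can appear in a given order, turns out to be complete for the existential theory of the reals, $\exists\mathbb R$. More generally, we classify every fixed Boolean combination of linear inequalities among scores as polynomial-time, NP-complete or $\exists\mathbb R$-complete. The last case occurs when some planar section of the query has a corner. If no corner is rational, the hardness proof uses a fixed set of algebraic constants. In particular, dominance in absolute value is coNP-complete, although it cannot be checked at the vertices of the uncertainty region.

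## 1 Introduction

The SHAP score [10] explains a classification by assigning a number to each feature. These numbers depend on a distribution over the entities, which is rarely known exactly. Cifuentes, Bertossi, Pardal, Abriola, Martinez and Romero [5] model this uncertainty by a hyperrectangle of product distributions, on which each score is a multilinear polynomial. For decision trees, they prove that it is NP-complete to decide whether a score can reach a threshold, vanish or change sign. Deciding whether one feature always scores at least as high as another is coNP-complete.

Each of these problems involves a single multilinear polynomial, whose extrema lie at vertices of the hyperrectangle. An explanation, however, is usually read as a ranking, and a ranking requires several comparisons to hold under the *same* distribution. We therefore ask which rankings, and more generally which joint configurations of scores, are compatible with a given uncertainty region.

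**Example 1.** The running example of [5] has features $x,y,z$ and accepts when at most one of them equals $1$. For the null entity, $\mathrm{Shap}_z=\frac16p_z(3p_x+3p_y-4p_xp_y)$, and symmetrically for $x$ and $y$. Hence
$$\mathrm{Shap}_z-\mathrm{Shap}_x=\tfrac12p_y(p_z-p_x),$$
so features with positive probabilities are ranked by those probabilities. Let $p_x\in[0.1,0.9]$, $p_y=0.4$ and $p_z=0.6$. The ranking $z>x>y$ occurs in this region, but at none of its vertices.

We show that this failure of the vertex principle can make a query as hard as solving arbitrary systems of real polynomial equations. Which queries are affected is not apparent from their syntax. Deciding whether the score of $y$ can lie *between* those of $x$ and $z$ is NP-complete, whereas asking for the particular order $x>y>z$ is $\exists\mathbb R$-complete. One geometric criterion explains both.

**Related work.** SHAP scores of decision trees under a known product distribution are computable in polynomial time [2, 16]. The closest work to ours is [5], whose framework we use. Zhu et al. [18] study SHAP intervals and ranking stability when the leaf values of a tree are uncertain. In that setting the scores are linear in the unknowns. Hwang et al. [6] measure empirically how SHAP rankings vary, and Istrate et al. [7] optimize one player's power index by changing the reliabilities of the others. Our top-feature problem is an analogue of the possible-winner problem in voting [9].

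The vertices of a box determine the convex hull of its image under a multilinear map [17], but our questions concern the image itself. Miltzow and Schmiermann [11] classify continuous constraint problems in which the number of constraints grows with the input, whereas our queries are fixed. Basu and Perrucci [3, Example 2.2] use a linear equation to express a sum of squares multilinearly, and Proposition 3 uses a penalty version of that device. We know of no earlier $\exists\mathbb R$-hardness result for SHAP, and of no earlier classification like Theorem 5 for multilinear maps.

**Our contributions.**

1. We prove a P / NP-complete / $\exists\mathbb R$-complete trichotomy for linear queries on the SHAP scores of decision trees (Theorem 5).
2. We prove a replacement for the vertex principle that holds for all queries without corners (Proposition 2).
3. We show that deciding whether a feature can be ranked first is $\exists\mathbb R$-complete (Theorem 7). Witnesses may have to be irrational or contain doubly exponentially small probabilities (Corollary 8).

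**Organization.** Section 2 fixes notation, and Section 3 defines queries and corners. Section 4 states the results and outlines the arguments. Section 5 discusses what remains open. The Appendix contains complete proofs.

## 2 Preliminaries

Let $X$ be a finite set of binary features, $e\in\{0,1\}^X$ an entity, and $M:\{0,1\}^X\to\{0,1\}$ a classifier. A point $\mathbf p\in[0,1]^X$ describes the product distribution in which feature $x$ equals $1$ with probability $p_x$. The acceptance probability $\widehat M(\mathbf p)$ is *multilinear*: it has degree at most one in each variable. For $S\subseteq X$, let $\phi(S)$ be obtained from $\widehat M(\mathbf p)$ by replacing $p_y$ with $e(y)$ for all $y\in S$.

**Definition 1 (SHAP polynomial [5]).** With $c_i=i!\,(|X|-1-i)!/|X|!$, let
$$\mathrm{Shap}_x(\mathbf p)=\sum_{S\subseteq X\setminus\{x\}}c_{|S|}\big(\phi(S\cup\{x\})-\phi(S)\big).$$

Substituting $c_i=\int_0^1(1-t)^it^{|X|-1-i}dt$ gives Owen's formula [12]:
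$$\mathrm{Shap}_x(\mathbf p)=(e(x)-p_x)\int_0^1(\partial_x\widehat M)\big((1-t)e+t\mathbf p\big)\,dt.\tag{1}$$

The *weight* $\|F\|$ of a polynomial is the sum of the absolute values of its coefficients. We write $\operatorname{cl}$ for topological closure.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It lies between NP and PSPACE [13]. We use three known facts.

- **(F1)** The problem ETR-INV is $\exists\mathbb R$-complete [1]. It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[\frac12,2]^n$.
- **(F2)** Let $Q$ be an integer polynomial in $n\ge2$ variables, of degree at most $4$, with coefficients of absolute value at most $H$. If its minimum on $[0,1]^n$ is positive, that minimum is at least $\big(2^{4-n/2}\max\{H,6n\}\,4^n\big)^{-n8^n}$ [8, Theorem 1].
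- **(F3)** Every first-order formula over the ordered field $\mathbb R$ is equivalent to a quantifier-free one [4]. In particular, a subset of $\mathbb R$ defined by such a formula, with real parameters, is a finite union of points and intervals.

## 3 SHAP Queries under Distributional Uncertainty

As in [5], an *uncertainty region* is a hyperrectangle $\mathcal I=\prod_x[a_x,b_x]\subseteq[0,1]^X$, where $a_x=b_x$ is allowed. Endpoints are rational unless stated otherwise.

**Definition 2 (Linear query).** A *linear query* is a set $T\subseteq\mathbb R^k$ defined by a Boolean combination of inequalities $\ell_1\ge0,\dots,\ell_r\ge0$, where the $\ell_j$ are rational affine functions. A *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell_j$.

Each fixed $T$ gives a decision problem.

> **Problem:** REGION-QUERY($T$)
>
> **Input:** A decision tree $M$, an entity $e$, features $x_1,\dots,x_k$, a region $\mathcal I$, and a rational $\theta>0$.
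>
> **Output:** Is there $\mathbf p\in\mathcal I$ with $\theta^{-1}\big(\mathrm{Shap}_{x_1}(\mathbf p),\dots,\mathrm{Shap}_{x_k}(\mathbf p)\big)\in T$?

The unit $\theta$ makes thresholds part of the input. For example, $T=[1,\infty)$ asks whether a score can reach $\theta$. The unit is irrelevant for queries about signs and rankings.

We also study **REGION-TOP**: given $M,e,x,\mathcal I$, is there $\mathbf p\in\mathcal I$ with $\mathrm{Shap}_x(\mathbf p)\ge\mathrm{Shap}_y(\mathbf p)$ for every other feature $y$?

Let $W=\{(\alpha,\beta)\in\mathbb R^2:\beta\le-|\alpha|\}$, a closed wedge with apex at the origin.

**Definition 3 (Corner).** A *corner* of $T$ is an affine map $\iota:\mathbb R^2\to\mathbb R^k$ such that
$$0\in\operatorname{cl}\,\iota^{-1}(T)\qquad\text{and}\qquad\iota^{-1}(T)\cap[-1,1]^2\subseteq W.$$
It is *rational* if its coefficients are rational.

Thus $T$ has a corner when some planar section of $T$, near a point of its closure, fits in an angle smaller than $\pi$ with apex at that point. In the plane, a point and a quadrant have corners. A line, a half-plane and the union of two opposite quadrants do not.

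**Proposition 1.** *If $T$ has a corner, it has one with real algebraic coefficients. It has a rational one if, in addition, $T$ is closed or $T$ is the preimage of a planar set under a rational linear surjection.*

The second condition covers every query about the order of three features.

## 4 Complexity Results

### 4.1 Preliminaries on multilinear maps

A map is multilinear if its coordinates are. Our upper bound rests on the following principle.

**Proposition 2.** *Let $T$ be a linear query without corners, defined by $r$ affine functions. Let $f:[0,1]^n\to\mathbb R^k$ be multilinear with real coefficients, where $n>3^{r^2}$. If $f^{-1}(T)$ is nonempty, its closure meets the boundary of the cube.*

The closure cannot be omitted.

**Example 2.** Let $n\ge2$, $f_1=1-\sum_iu_i$ and $f_2=f_1+\prod_iu_i$. Consider the query $f_1f_2<0$. It holds just beyond the point $(\frac1n,\dots,\frac1n)$ on the diagonal. If some $u_i=0$ then $f_1=f_2$, and if some $u_i=1$ then $f_1\le f_2\le0$. So no witness lies on any proper face of the cube.

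For the lower bound, we show that two multilinear polynomials can simulate an arbitrary quartic.

**Proposition 3.** *Let $F\in\mathbb Z[u_1,\dots,u_n]$ be nonzero of degree at most $4$. One can compute in polynomial time multilinear integer polynomials $\alpha,\beta$ in variables $v$ and $u_{i,a}$, for $1\le i\le n$ and $a\in\mathbb Z_4$. They have degree at most $4$ and weight polynomial in $n$ and $\|F\|$, and on $[0,1]^{4n+1}$ they satisfy:*

*(a) $\beta+|\alpha|\ge4F(\bar u)$, where $\bar u_i=\frac14\sum_au_{i,a}$;*

*(b) the image of $(\alpha,\beta)$ contains $(0,4F(u))$ for every $u\in[0,1]^n$;*

*(c) if $F$ takes both signs on $[0,1]^n$, this image contains a neighborhood of the origin.*

### 4.2 Complexity of REGION-QUERY

The next result turns multilinear maps into SHAP scores.

**Proposition 4.** *Let $f_1,\dots,f_k\in\mathbb Z[u_1,\dots,u_n]$ be multilinear of degree at most $d$ and total weight $N$, where $d,N\ge1$. In time polynomial in $k,n,d,N$ one can construct a rational $\kappa>0$ and a decision tree whose features include $x_1,\dots,x_k,u_1,\dots,u_n$, with the following property. For the null entity, if all features other than the $u_i$ have probability $1$, then*
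$$\mathrm{Shap}_{x_j}=\kappa\,f_j(p_{u_1},\dots,p_{u_n})\qquad(1\le j\le k).$$
*If no $f_j$ has a negative coefficient, all other scores have absolute value at most $2\kappa$.*

We can now state the classification.

**Theorem 5.** *For every linear query $T$, the problem REGION-QUERY($T$) is:*

1. *in P, if $\mathbb R^k\setminus T$ is a finite union of affine subspaces;*
2. *NP-complete, if that condition fails and $T$ has no corner;*
3. *$\exists\mathbb R$-complete, if $T$ has a corner. If no corner is rational, this statement refers to the problem in which a fixed finite set of real algebraic numbers, depending only on $T$, is also admitted as interval endpoints.*

*Items 1 and 2 remain true when any fixed finite set of real algebraic endpoints is admitted.*

*Sketch of the proof.* Item 1 is a polynomial identity test. For item 2, repeated use of Proposition 2 moves all but a constant number of probabilities to an endpoint of their interval, or infinitesimally close to one. A certificate records these choices and the relative order of the infinitesimals, and it is checked symbolically. Hardness follows from 3-SAT.

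For item 3, we convert an ETR-INV instance into a quartic $F$ that changes sign if the instance is solvable and is positive otherwise. By Proposition 3, the image of $(\alpha,\beta)$ then either contains a neighborhood of the origin or avoids $W$. We compose this map with the corner and apply Proposition 4. The full proof is in Appendix A.3. ∎

The same proof classifies the problem of deciding whether a multilinear map, given by its monomials, sends some point of a box into $T$.

### 4.3 Related problems

Write $\sigma_j=\mathrm{Shap}_{x_j}/\theta$.

**Corollary 6.** *With rational inputs, the following queries have the stated complexity.*

| Query | Complexity | Corner $\iota(\alpha,\beta)$ |
|---|---|---|
| $\sigma_1\ne\sigma_2$ | P | none |
| $\sigma_1\ge1$; $\ \sigma_1=0$; $\ \sigma_1>\sigma_2$ (each known from [5]) | NP-complete | none |
| $\sigma_1,\sigma_2$ have opposite signs | NP-complete | none |
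| $\lvert\sigma_1\rvert>\lvert\sigma_2\rvert$ | NP-complete | none |
| $\sigma_2$ is strictly between $\sigma_1$ and $\sigma_3$ | NP-complete | none |
| $\sigma_1=\sigma_2=0$ | $\exists\mathbb R$-complete | $(\alpha,\beta)$ |
| $\sigma_1>0$ and $\sigma_2>0$ | $\exists\mathbb R$-complete | $(-\beta-\alpha,\ \alpha-\beta)$ |
| $\lvert\sigma_1\rvert>\lvert\sigma_2\rvert+1$ | $\exists\mathbb R$-complete | $(1-\beta,\ \alpha)$ |
| $\sigma_1>\sigma_2>\sigma_3$ | $\exists\mathbb R$-complete | $(-\beta-\alpha,\ 0,\ \beta-\alpha)$ |

Taking complements, dominance in absolute value is coNP-complete. Dominance in absolute value up to a given tolerance is co-$\exists\mathbb R$-complete.

Whether a feature is *always* ranked first is a conjunction of the dominance tests of [5], so it lies in coNP. The existential question behaves differently.

**Theorem 7.** *REGION-TOP is $\exists\mathbb R$-complete for decision trees. This also holds if the feature must be strictly first, if scores are compared in absolute value, or both.*

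The reduction has consequences that need no complexity assumption.

**Corollary 8.** *(a) Some positive instance of REGION-TOP has no rational witness.*

*(b) For each $h\ge3$ there is an instance of size polynomial in $h$ in which $x$ can be strictly first, but every distribution in the region that ranks $x$ first has a coordinate in $(0,2^{-2^h}]$.*

In (b), an empirical product distribution in the region can rank $x$ first only if it comes from at least $2^{2^h}$ samples.

## 5 Conclusions

For a single SHAP polynomial, the extrema over an uncertainty region are found at its vertices. For several polynomials, the geometry of the query decides what remains of this principle. Without a corner, short symbolic certificates still exist. With a corner, the problem is as hard as real polynomial feasibility, and this already happens for rankings of three features.

**Other classifiers.** All lower bounds carry over to deterministic and decomposable circuits, which include decision trees. Our NP verifier uses an identity test that relies on the sum-of-products form of tree scores. We leave open whether item 2 of Theorem 5 holds for these circuits.

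**Irrational corners.** We have not determined the complexity, on purely rational inputs, of a query that has corners but no rational one. No query covered by the two conditions of Proposition 1, or listed in Corollary 6, is of this kind.

## A Appendix

### A.1 Complete proofs from Section 3

We begin with a polyhedral form of Tietze's local criterion for convexity (see [15]).

**Lemma 9.** *Let $A\subseteq\mathbb R^k$ be an affine subspace and $U=A\setminus\operatorname{cl}(T\cap A)$. If some connected component of $U$ is not convex, then $T$ has a corner. If $A$ is rational, the corner can be chosen rational.*

*Proof.* The set $U$ is open in $A$, so its components are connected by polygonal paths. There are therefore points $a,b,c$ with $[a,b],[b,c]\subseteq U$ and $[a,c]\not\subseteq U$, since otherwise every such path could be shortened to a segment. These points are not collinear.

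Prolong the two segments slightly beyond $a$ and $c$. The triangle $\Delta=abc$ now has a point of $\operatorname{cl}(T\cap A)$ in its relative interior. After a small translation within $A$, its relative interior contains a point $w\in T$, and $[a,b],[b,c]$ still lie in $U$.

If $A$ is rational, rational points are dense in its intersection with each cell. We may then perturb $w$, $a$, $b$ and the barycentric coordinates of $w$ to be rational, which makes $c$ rational too.

Let $P$ be the plane of $\Delta$ and let $Z=\Delta\cap\operatorname{cl}(T\cap P)$. The convex hull of $Z$ is a polytope containing $w$, so it has a vertex $z\in Z$ outside $[a,c]$. Since $Z$ avoids the other two sides, $z$ is interior to $\Delta$. Since $z$ is a vertex, $Z$ lies in a closed angle with apex $z$ and opening in $(0,\pi)$.

Choose an affine bijection $\iota:\mathbb R^2\to P$ that maps $W$ onto this angle, scaled so that $\iota([-1,1]^2)\subseteq\Delta$. Then $\iota$ is a corner. In the rational case, all these choices can be made rational. ∎

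*Proof of Proposition 1.* Being a corner is a first-order condition on the coefficients of $\iota$, with rational parameters. By the transfer principle for real closed fields [4], if it has a real solution then it has a real algebraic one.

For any corner $\iota$, the set $\operatorname{cl}\,\iota^{-1}(T)$ contains $0$ and avoids the two segments joining $(0,\frac12)$ to $(\pm\frac12,0)$. If $T$ is closed, the points $\iota(\pm\frac12,0)$ therefore lie in one component of $\mathbb R^k\setminus T$, while their midpoint lies in $T$. Lemma 9 applies with $A=\mathbb R^k$.

Suppose instead that $T=L^{-1}(T_0)$ for a rational linear surjection $L:\mathbb R^k\to\mathbb R^2$. Then $L\circ\iota$ is a corner of the linear query $T_0$. It is bijective, because otherwise $\operatorname{cl}\,\iota^{-1}(T)$ would contain a line through $0$. The same two segments show that $\mathbb R^2\setminus\operatorname{cl}T_0$ has a nonconvex component. Lemma 9 gives a rational corner of $T_0$, and composing it with a rational right inverse of $L$ gives one of $T$. ∎

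### A.2 Complete proofs from Section 4.1

The *rank* of a pair of functions on a line is the dimension of the span of their restrictions to that line.

**Lemma 10.** *Let $T$ have no corner, let $f:\mathbb R^2\to\mathbb R^k$ be multilinear, and put $g_j=\ell_j\circ f$. Let $q\in(0,1)^2$ satisfy $f(q)\in T$. Suppose that every pair $(g_j,g_l)$ has the same rank on the horizontal and vertical lines through $q$. Then $f^{-1}(T)\cap[0,1]^2$ has points arbitrarily close to the boundary of the square.*

*Proof.* **Step 1: linearly independent $g_j,g_l$ have finitely many common zeros.** Otherwise, by Bézout's theorem, they have a nonconstant common factor. If that factor involved both variables, multilinearity would force both cofactors to be constant, contradicting independence. So, after possibly exchanging the variables,
$$(g_j,g_l)=(u_1-c)\,\big(a(u_2),b(u_2)\big),$$
where $a,b$ are linearly independent affine functions. Such functions have no common zero, so the pair has rank $1$ on the line $u_2=q_2$. On the line $u_1=q_1$, it has rank $0$ if $q_1=c$ and rank $2$ otherwise. This contradicts the hypothesis.

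**Step 2: a frame that avoids $T$ is mapped into one convex set.** Suppose the conclusion fails. Then, for some small $\eta>0$, the open frame
$$B=(0,1)^2\setminus[\eta,1-\eta]^2$$
satisfies $f(B)\cap T=\emptyset$. Remove from $B$ the common zeros of all independent pairs. By Step 1 there are finitely many, so the remaining set $B'$ is connected and dense in $B$. Let $A$ be the affine hull of the image of $f$, and let $U=A\setminus\operatorname{cl}(T\cap A)$. We claim that $f(B')\subseteq U$.

Fix $u\in B'$ and consider the $\ell_j$ that vanish at $f(u)$ but not on all of $A$. If there are none, a neighborhood of $f(u)$ in $A$ lies in a single cell, and this cell is disjoint from $T$.

Otherwise the corresponding $g_j$ are nonzero and, by the definition of $B'$, pairwise proportional. Hence these $\ell_j$ are proportional on $A$. A small neighborhood of $f(u)$ in $A$ thus meets exactly three cells, distinguished by the sign of one such $\ell_j$.

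The value $g_j(u)=0$ is the average of $g_j$ over any axis-parallel square centered at $u$. Since $g_j$ is a nonzero polynomial, it takes both signs arbitrarily near $u$. So all three cells meet $f(B)$, and all three are disjoint from $T$. This proves the claim.

Since $B'$ is connected, $f(B')$ lies in one component $C$ of $U$. This component is open in $A$, and it is convex by Lemma 9.

**Step 3: the contradiction.** By continuity, the images of the four vertices of the square lie in $\operatorname{cl}C$. By multilinearity, they affinely span $A$, and $f(q)$ is a convex combination of them with all four weights positive. Hence $f(q)$ lies in the interior of $\operatorname{cl}C$ relative to $A$. This interior equals $C$, because $C$ is open and convex. This contradicts $f(q)\in T$. ∎

*Proof of Proposition 2.* Take $q\in f^{-1}(T)$. We may assume that $q$ is interior to the cube. For each coordinate direction, record the ranks of all $r^2$ pairs $(\ell_j\circ f,\ell_l\circ f)$ on the line through $q$ in that direction. There are at most $3^{r^2}<n$ possible records, so two directions have the same record. Apply Lemma 10 to the square through $q$ spanned by these two directions. The boundary of this square lies in the boundary of the cube, and compactness gives the conclusion. ∎

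*Proof of Proposition 3.* Define $\widetilde F$ by replacing each monomial $u_{i_1}\cdots u_{i_d}$ of $F$, where indices may repeat, with
$$\sum_{b\in\mathbb Z_4}\ \prod_{a=1}^du_{i_a,\,a+b}.$$
As $d\le4$, the second indices in each product are distinct, so $\widetilde F$ is multilinear. Put $\delta_{i,a}=u_{i,a}-\bar u_i$ and
$$V=\sum_i\sum_{a<b}(u_{i,a}-u_{i,b})^2=4\sum_{i,a}\delta_{i,a}^2 .$$

Expand each product around the point where every $u_{i,a}$ equals $\bar u_i$. The linear terms cancel in the sum over $b$, because $\sum_b\delta_{i,a+b}=0$. All variables lie in $[0,1]$, so Taylor's theorem bounds the remainder of each product by $\binom42\max\delta_{i,a}^2\le\frac32V$. With $C=6\|F\|$, we obtain
$$|\widetilde F-4F(\bar u)|\le CV.\tag{2}$$

Let $\lambda=\sum_{i,a}u_{i,a}\in[0,4n]$ and $\gamma=(4n+2)v-1-\lambda$. Define
$$\alpha=12nC\gamma,\qquad\beta=\widetilde F+C(V+3\lambda\gamma).$$
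Each square $u_{i,a}^2$ has coefficient $3$ in $V$ and $-3$ in $3\lambda\gamma$, so $\beta$ is multilinear. The degree and weight bounds are immediate. Part (a) follows from (2) and $|3C\lambda\gamma|\le|\alpha|$.

Given $u\in[0,1]^n$ and $\alpha_0\in[-1,1]$, set all $u_{i,a}=u_i$ and
$$v=\frac{1+\lambda+\alpha_0/(12nC)}{4n+2}\in[0,1].$$
At this point $V=0$, $\alpha=\alpha_0$ and $|\beta-4F(u)|\le|\alpha_0|$. Taking $\alpha_0=0$ proves (b).

For (c), choose $\eta\in(0,1]$ such that $F$ takes the values $\pm\eta$, and fix any $\alpha_0$ with $|\alpha_0|\le\eta$. As $u$ ranges over the cube, $\beta$ varies continuously and covers $[-3\eta,3\eta]$. ∎

### A.3 Complete proofs from Section 4.2

*Proof of Proposition 4.* Split the $f_j$ into $N$ signed monomials with coefficients $\pm1$. Say that the $\nu$-th one belongs to $f_{j(\nu)}$ and has variable set $I_\nu$. Add features $s_1,\dots,s_N$ and $w_1,\dots,w_d$. The classifier accepts when, for some $\nu$, all of the following hold:

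- $s_\nu=0$, and $s_\mu=1$ for all $\mu\ne\nu$;
- the features in $I_\nu$ and the features $w_1,\dots,w_{d-|I_\nu|}$ equal $1$;
- $x_{j(\nu)}$ equals $0$ if the sign of the monomial is positive, and $1$ if it is negative.

A tree of size $O(N^2+Nd)$ computes this. It reads the $s_\mu$ in order, rejects unless exactly one is zero, and then tests the remaining conditions.

The $N$ conjunctions are mutually exclusive, so their contributions to (1) add. Each requires exactly $L=N-1+d$ features other than $x_{j(\nu)}$ to equal $1$. Put $m_\nu=\prod_{u\in I_\nu}p_u$ and
$$\kappa=\int_0^1t^L(1-t)\,dt=\frac1{(L+1)(L+2)}.$$
By (1) with $e=0$, conjunction $\nu$ contributes $\pm\kappa m_\nu$ to the score of $x_{j(\nu)}$, with the sign of its monomial. It contributes nothing to the other $x_j$. This proves the first assertion.

Now suppose that all signs are positive. Conjunction $\nu$ contributes $\kappa m_\nu$ to $s_\nu$. To each of the $L$ features that it requires to equal $1$, it contributes
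$$-m_\nu\int_0^1t^{L-1}(1-t)^2dt=-\frac{2\kappa m_\nu}{L}.$$
Since $N\le L$ and $0\le m_\nu\le1$, every feature other than the $x_j$ has score in $[-2\kappa,\kappa]$. ∎

Theorem 5 needs two more lemmas. The first adapts the repeated-squaring inequality of Schaefer and Štefankovič [14, Lemma 2.7].

**Lemma 11.** *Let $y_0=1$, $\tau=4^{1-2^h}$ and*
$$R_h(y_1,\dots,y_h)=\sum_{i=1}^h(4y_i-y_{i-1}^2)^2-y_h^2 .$$
*On $[0,1]^h$, the polynomial $R_h$ takes both signs and is at least $-2\tau^2$. Moreover, $R_h(y)\le0$ implies $0<y_h\le2\tau$.*

*Proof.* Put $\tau_i=4^{1-2^i}$, so that $\tau_0=1$ and $4\tau_i=\tau_{i-1}^2$. Then $R_h(\tau_1,\dots,\tau_h)=-\tau^2$, while $R_h(0)=1$.

Let $\delta^2$ be the sum of squares in $R_h(y)$, with $\delta\ge0$. We have $|y_i-\tau_i|\le\frac14\delta+\frac12|y_{i-1}-\tau_{i-1}|$, so $|y_h-\tau|\le\delta/2$ by induction. Hence $y_h^2\le2\tau^2+\delta^2/2$, and
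$$R_h(y)\ge\delta^2/2-2\tau^2 .$$
If $R_h(y)\le0$, then $\delta\le2\tau$ and so $y_h\le2\tau$. In that case $y_h\neq0$, because $y_h=0$ would force $\delta=0$ and hence $y_h=\tau$. ∎

A polynomial is in *product form* if it is written as a sum of products of univariate polynomials, with one factor per variable and each factor given by its coefficient list. Write $\forall^*\varepsilon$ for "for all sufficiently small $\varepsilon>0$". The *eventual sign* of a polynomial $G(\varepsilon_1,\dots,\varepsilon_N)$ is the sign $s$ such that $\forall^*\varepsilon_1\cdots\forall^*\varepsilon_N\ (\operatorname{sign}G=s)$.

**Lemma 12.** *The eventual sign exists, and it is zero only for the zero polynomial. It is computable in polynomial time from a product form with coefficients in $\mathbb Q$ or in a fixed real number field.*

*Proof.* We have $G\equiv0$ if and only if $\int_{[0,1]^N}G^2=0$. This integral is a sum, over pairs of summands, of products of univariate integrals. So we can test $G\equiv0$ in polynomial time.

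If $G\not\equiv0$, write $G=\sum_dG_d\,\varepsilon_N^d$ and find the least $d$ with $G_d\not\equiv0$. Wherever $G_d\ne0$, the polynomial $G$ has the sign of $G_d$ for all small $\varepsilon_N$. By induction on $N$, both have the same nonzero eventual sign.

A product form of $G_d$ is obtained by replacing the last factor of each summand with one of its coefficients. Sizes therefore stay polynomial throughout the recursion. ∎

*Proof of Theorem 5.*

**Product forms.** For a decision tree, $\widehat M$ is a sum over accepting paths of products of factors $p_y$ and $1-p_y$, once repeated tests are removed. The integrand in (1) has degree less than $|X|$ in $t$. By interpolation, its integral is a rational linear combination of its values at $|X|$ equally spaced nodes. So each SHAP polynomial has a product form computable in polynomial time. This already puts REGION-QUERY($T$) in $\exists\mathbb R$, since fixed algebraic constants can be defined by their minimal polynomials and isolating intervals.

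Substitute $p_x=a_x+(b_x-a_x)u_x$ and divide by $\theta$. This gives a multilinear map $f:[0,1]^n\to\mathbb R^k$ in product form. We must decide the statement $E(f)$ that its image meets $T$. Note that applying a fixed polynomial to product forms gives a product form of polynomial size.

**Item 1.** Let $K=\mathbb R^k\setminus T$. A cell covered by finitely many affine subspaces lies in one of them. Hence $K$ is a finite union of affine subspaces if and only if it contains the affine hull of each of its cells.

In that case $K$ is the union of these rational hulls, so it is the zero set of a fixed rational polynomial $G$. Then $E(f)$ holds if and only if $G\circ f\not\equiv0$, which Lemma 12 decides.

**Item 2, membership.** Let $m=\min\{n,3^{r^2}\}$ and $N=n-m$. A *certificate* is a list of $N$ distinct variables, together with a choice $\rho_j\in\{0,1,\varepsilon_j,1-\varepsilon_j\}$ for the $j$-th one. Substituting these choices into $f$ gives a map $f_\rho$ of the remaining $m$ variables. We claim that $E(f)$ holds if and only if some certificate satisfies
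$$\forall^*\varepsilon_1\cdots\forall^*\varepsilon_N\ E(f_\rho).\tag{3}$$

Clearly (3) implies $E(f)$. We prove the converse by induction on $N$, for maps with arbitrary real coefficients. The case $N=0$ is trivial.

Let $N>0$. By Proposition 2, the projection of $f^{-1}(T)$ to some coordinate has $0$ or $1$ in its closure. By (F3), this projection contains $0$, $1$, an interval $(0,\eta)$, or an interval $(1-\eta,1)$. This determines the first variable and $\rho_1$. For each small $\varepsilon_1$, the induction hypothesis gives a certificate for the restricted map.

There are finitely many such certificates. By (F3), each is valid for a set of values of $\varepsilon_1$ that is a finite union of points and intervals. One of them is therefore valid for all small $\varepsilon_1$, which proves the claim.

It remains to verify (3) in polynomial time. A multilinear map $g$ on $[0,1]^m$ is determined by the $k2^m$ coordinates of its vertex values. By (F3), $E(g)$ is equivalent to a Boolean combination of sign conditions on integer polynomials in these numbers. Since $m$ is bounded, these formulas can be built into the verifier.

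The vertex values of $f_\rho$ are product forms in $\varepsilon_1,\dots,\varepsilon_N$. The verifier substitutes them, computes the eventual signs by Lemma 12, and evaluates the Boolean combination. This decides (3), because $\forall^*$ commutes with finite conjunctions.

**The form of the reductions.** Both reductions below produce a multilinear map $f$ of bounded degree and a positive integer $D$ such that $Df$ has integer coefficients and polynomially bounded weight. Proposition 4 applied to $Df$, with unit $\theta=\kappa D$, then gives an instance whose normalized score vector is exactly $f$.

**Item 2, hardness.** Some cell in $K$ has an affine hull that meets $T$. Choose a rational point $a$ in that cell and a rational point $b\in T$ in its hull. Let $z$ be the point of $\operatorname{cl}(T\cap[a,b])$ nearest to $a$. It is rational, and $z\ne a$ because cells are open in their hulls. The segment $(z,a]$ avoids $T$.

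Take a 3-CNF formula with $q\ge1$ clauses, each on three distinct variables. As in [5], associate with each clause the multilinear indicator that it is false. Let $g$ be twice the sum of these indicators, minus $1$, and put
$$f=z+\frac{g}{2q}(a-z).$$

If the formula is unsatisfiable, then $1\le g<2q$ at every vertex, and hence on the whole cube. The image of $f$ then lies in $(z,a]$. If the formula is satisfiable, $g$ takes the value $-1$. It also takes a value at least $1$, since the first clause can be falsified. The image then contains a neighborhood of $z$ on the line $ab$, so it meets $T$.

**Item 3, hardness.** Take an ETR-INV instance with at least two variables, and substitute $(1+3u_i)/2$ for its $i$-th variable. Clear denominators and sum the squares of the equations. This gives an integer polynomial $Q\ge0$ of degree at most $4$ and polynomially bounded weight, which has a zero in the unit cube exactly when the instance is solvable.

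By (F2), we can compute a polynomially bounded $h\ge1$ such that $\min Q\ge2^{-2^h}$ whenever the instance is unsolvable. Put
$$F(u,y)=Q(u)+R_h(y).$$
If the instance is solvable, $F$ takes both signs on the unit cube, by Lemma 11. Otherwise $F>0$ there, because $2\tau^2=2^{5-2^{h+2}}<2^{-2^h}$. Proposition 3 now gives $(\alpha,\beta)$ with the following property:

> **(∗)** If the instance is solvable, the image of $(\alpha,\beta)$ contains a neighborhood of the origin. Otherwise the image is disjoint from $W$.

Let $D_0=\|\alpha\|+\|\beta\|$, so that $(\alpha,\beta)/D_0$ takes values in $[-1,1]^2$. Let $\iota$ be a corner and put $f=\iota(\alpha/D_0,\beta/D_0)$. By Definition 3 and (∗), the image of $f$ meets $T$ if and only if the instance is solvable. If $\iota$ is rational, a constant multiple of $D_0$ serves as $D$, and we are done.

Otherwise take $\iota$ algebraic, by Proposition 1. Write its $3k$ coefficients as $\pm H\xi_1,\dots,\pm H\xi_{3k}$, with $H$ a fixed positive integer and $\xi_i\in[0,1]$. Replace each $\xi_i$ with a new variable confined to the interval $[\xi_i,\xi_i]$. Then $D_0f$ is multilinear of degree at most $5$, with integer coefficients and polynomially bounded weight, and the reduction proceeds as before. ∎

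### A.4 Complete proofs from Section 4.3

*Proof of Corollary 6.* The first row is item 1 of Theorem 5. For each displayed map $\iota$, the set $\iota^{-1}(T)$ agrees on $[-1,1]^2$ with $\{0\}$ or with $\{\beta<-|\alpha|\}$. So $\iota$ is a rational corner.

In the other rows, the complement of $T$ is a proper subset with nonempty interior, so item 1 does not apply. We show that these queries have no corner. If $T$ depends on a single linear form, then $\iota^{-1}(T)$ is a union of parallel lines. If its closure contains $0$, it contains a line through $0$, so $\iota$ is not a corner.

The remaining three queries have the form $\ell_1\ell_2>0$, with products
$$-\sigma_1\sigma_2,\qquad(\sigma_1-\sigma_2)(\sigma_1+\sigma_2),\qquad(\sigma_1-\sigma_2)(\sigma_2-\sigma_3).$$
If both $\ell_j\circ\iota$ vanish at $0$, then $\iota^{-1}(T)$ omits $0$ and is invariant under multiplication by nonzero scalars. Otherwise, near $0$ it is empty, a full neighborhood, or an open half-plane. In none of these cases is $\iota$ a corner. ∎

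*Proof of Theorem 7.* Membership follows from the product forms of the SHAP polynomials. For hardness, take $\alpha,\beta$ satisfying (∗). Let $P$ be the polynomial whose coefficient at each monomial is the sum of the absolute values of the corresponding coefficients of $\alpha$ and $\beta$. Apply Proposition 4 to
$$f_1=3+P,\qquad f_2=3+P+\beta+\alpha,\qquad f_3=3+P+\beta-\alpha .$$

These polynomials have no negative coefficients. Throughout the region, $x_1,x_2,x_3$ have scores at least $3\kappa$, and all other scores have absolute value at most $2\kappa$. So, under either signed or absolute comparison, $x_1$ is first exactly when $\beta+|\alpha|\le0$, and strictly first exactly when $\beta+|\alpha|<0$. By (∗), each of these is possible if and only if the ETR-INV instance is solvable. ∎

*Proof of Corollary 8.* The preceding construction applies to the pair $(\alpha,\beta)$ obtained from any $F$ by Proposition 3. By part (a) of that proposition, every witness satisfies $F(\bar u)\le0$. By part (b), a point with $F\le0$ gives a witness, and a point with $F<0$ gives a strict one.

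For (a), take $F=(2u^2-1)^2$. Witnesses exist, and in each of them four probabilities have average $1/\sqrt2$.

For (b), take $F=R_h$. By Lemma 11, strict witnesses exist, and in every witness four probabilities have average in $(0,2\tau]$. The largest of the four lies in $(0,8\tau]$, and $8\tau=2^{5-2^{h+1}}\le2^{-2^h}$ for $h\ge3$. ∎
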